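# The Felzenszwalb–Huttenlocher Scale Parameter Yields Θ(n³) Segmentations of an Image in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the output of the Felzenszwalb–Huttenlocher segmentation algorithm depends on its scale parameter $k$. We show that the largest number of segmentations obtained by varying $k$ is $\Theta(n^3)$ for grey images with $n$ pixels, and $\Theta(nm^2)$ for graphs with $n$ vertices and $m\ge n$ edges. Our images use the 8-connected grid, no smoothing, and rational intensities of $O(\log n)$ bits. In these images the number of regions rises and falls by $\Omega(n)$ a cubic number of times, and cubically many of the segmentations are pairwise far from nested. Assuming the Strong Exponential Time Hypothesis, deciding whether some $k$ gives a prescribed number of regions requires $n^{4-o(1)}$ time for this class of images. Exhaustive search attains this exponent.

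**Keywords:** image segmentation, scale, parametric complexity, lower bound, graph algorithm.

## 1 Introduction

The algorithm of Felzenszwalb and Huttenlocher [2] segments an image in nearly linear time, and its output is provably neither too coarse nor too fine. Both statements concern a fixed value of a parameter $k$, which those authors interpret as a scale of observation. Write $S(k)$ for the output. Since a user has to choose $k$, one would like to extend the results of [2] in two ways:

1. *The segmentations at different scales should be related.* Ideally they would be nested, so that an image with $n$ pixels has at most $n$ of them. Failing that, they might be close to nested.

2. *A suitable scale should be easy to find.* For instance, finding a $k$ that gives a desired number of regions should cost little more than a few runs of the algorithm.

Exact nesting is known to fail [4]. We determine how badly both properties can fail. Throughout, an image is a rectangular array of grey values, given as rational numbers of $O(\log n)$ bits. It is segmented on the 8-connected grid, without smoothing or post-processing.

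We construct an image with $\Omega(n^3)$ segmentations of which none refines another, even when a small constant fraction of the pixels may be disregarded. No image has more than $O(n^3)$ segmentations. We also show that finding a scale with a given number of regions takes essentially quartic time, assuming the Strong Exponential Time Hypothesis (SETH).

A small example shows the mechanism. Take a row of $n\ge5$ pixels with intensities $0,\dots,0,\frac12,\frac32$. At $k=1$ the last two pixels form a region. At $k=(n-2)/2$ the flat part absorbs the pixel of intensity $\frac12$, and the resulting component is too large to accept the last pixel. Thus one merge can prevent another. We use this effect to build logic gates, and from the gates we build an image on which the algorithm carries out a binary search for its own parameter.

Section 2 discusses earlier work. Section 3 gives the upper bounds and the parts of the construction, which Section 4 assembles. Sections 5 and 6 prove the lower bounds for images and for general graphs. The Appendix proves the hardness of choosing $k$.

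## 2 Related Work

Guimarães, Cousty, Kenmochi and Najman [4] showed by example that increasing $k$ can move contours and increase the number of regions. They proposed a different algorithm whose outputs are nested. Our results show that in the worst case a nested family can closely approximate at most one of $\Omega(n^3)$ outputs of the original algorithm.

Jadhav, Nadeem and Kaufman [7] enumerate all the segmentations $S(k)$ for use in volume exploration. They run the algorithm repeatedly and track the interval of $k$ on which each output is valid. Our bounds give the worst-case size of this enumeration. Stutz, Hermans and Leibe [8] control the number of superpixels by trying many parameter settings, which motivates the problem in the Appendix. We know of no earlier superlinear lower bound for the number of segmentations or for the time needed to choose $k$.

Counting the parameter values at which some comparison changes is a standard tool in algorithm configuration (Gupta and Roughgarden [5]), and our upper bound is an instance of it. Balcan, Nagarajan, Vitercik and White [1] construct instances on which other partitioning algorithms oscillate with a parameter. The difficulty here is to make a constant fraction of the possible changes occur, while the weights are intensity differences on a grid of linear area.

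We also borrow three general ideas. Simulating circuits by greedy algorithms is familiar from the theory of P-completeness [3]. Our drawings follow the two-layer wiring used in VLSI theory [9]. The Appendix starts from Williams' reduction of satisfiability to orthogonal vectors [11].

## 3 Segmentation as a Function of Scale

Let $G=(V,E)$ have $n$ vertices and $m\ge1$ edges with non-negative weights $w(e)$, and let $k\ge0$. In the grid graph of an image, the weight of an edge is the absolute difference of the intensities at its ends.

The algorithm of [2] starts from single vertices and considers the edges in non-decreasing order of weight. Let $Int(C)$ be the weight of the edge whose merge created the component $C$, or zero if $|C|=1$. Define the *deadline* of $C$ as

$$T(C)=Int(C)+k/|C|.$$

An edge between two components merges them exactly when its weight is at most both deadlines. This is the form of the algorithm given in [2, Section 4.1]. The output does not depend on how ties are ordered [2, Theorem 3].

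We refer to the weight currently being considered as the *time*. A component whose deadline has passed is *closed*, and it never changes again.

**Property 1** *There are at most $nm(m+1)$ distinct segmentations $S(k)$. For $m\ge n$ they can all be generated with $O(nm^3\alpha(m))$ operations, where $\alpha$ is the inverse Ackermann function.*

*Proof.* Every test made by the algorithm has the form $k\ge s(w(e)-x)$, where $1\le s\le n$ and $x$ is zero or an edge weight. There are at most $nm(m+1)$ such right-hand sides, and zero is among them. Lowering $k$ to the largest one not exceeding it changes no test. So it suffices to sort the edges once and run the algorithm at each non-negative value in this list. ∎

For images these bounds are $O(n^3)$ and $O(n^4\alpha(n))$. Nesting does hold between scales that are far enough apart.

**Property 2** *If $k'\ge2nk$ then $S(k)$ refines $S(k')$.*

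*Proof.* At scale $k$ we have $T(C)\le2k-k/|C|$. This holds for single vertices. If $C$ is created from two parts, the smaller being $A$, then by induction $Int(C)\le T(A)\le2k-2k/|C|$, which gives the bound for $C$. Hence only edges of weight at most $2k$ cause merges. At scale $k'$ all deadlines are at least $2k$, so every such edge ends up inside a region. ∎

The example in the introduction shows that the factor $2n$ cannot be replaced by $(n-2)/2$.

### 3.1 Gates and Probes

In this subsection $1\le k\le5/4$.

**Definition 1** *A* network *with $R$ rounds is a weighted graph whose vertices are divided into single vertices called* tokens, *sets called* blocks, *and a* background. *Let $\Delta=1/(2R+2)$. Each block $B$ has size at least $8(R+1)$, a round $i\in\{1,\dots,R\}$, and a birth time $t_B=1/2+i\Delta$. There are four kinds of edges.*

1. *The* internal edges *of $B$ form a connected graph on $B$. They have weight $t_B$, except for a matching whose weights lie in $[t_B-1/2,\,t_B]$.*
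2. *A* contact *joins a token to a block $B$ and has weight in $[t_B,\,t_B+2/|B|]$. The block has at most $|B|$ contacts. A token has at most one contact per round.*
3. *Edges within the background have weight zero.*
4. *An* idle edge *either has an end in a block and weight above $1$, or joins a token to the background and has weight above $2$.*

A token is *free* while it is a component by itself, and *captured* once it has merged with a block. A free token has deadline $k\ge1$, so it stays available through all the rounds. We order internal edges before contacts of the same weight.

**Lemma 1** *At time $t_B$ the block $B$ becomes a component with $Int(B)=t_B$. Afterwards it merges only with free tokens, along its own contacts, and it closes before time $t_B+\Delta$. The final regions consist of one region for each block, one for each connected component of the background, and one for each token never captured.*

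*Proof.* We use induction on the round. The only edges touching $B$ before time $t_B$ belong to the matching. They create pairs with deadline at least $t_B-1/2+k/2\ge t_B$. The edges of weight $t_B$ therefore merge all of $B$, and at least one of them is needed since $|B|>2$.

A token captured in an earlier round lies in a closed component, and no token has two contacts in this round. So the contacts of $B$ can only add free tokens. The deadline then stays at most $t_B+(2+k)/|B|<t_B+\Delta\le1$.

Finally, every idle edge has an end in a closed component by the time it is considered. ∎

A *gate* is a block, of size $s$ and birth time $t$, whose contacts have weight $t+1/s$ or $t+3/(2s)$. The corresponding tokens are its *inputs* and *outputs*, respectively. The gate *fires* if some input is free when its round begins.

**Lemma 2** *A gate captures all its free inputs. It captures all its free outputs if it fires, and none otherwise.*

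*Proof.* The initial deadline $t+k/s$ is at least $t+1/s$ and less than $t+3/(2s)$. So the first free input is captured, and if there is none then no output is captured. Once a token has been captured, all other free tokens with the same contact weight are captured as well. If the gate fires, its size after the inputs is at most $2s$. Its deadline is then at least $t+1/s+1/(2s)$, which admits the outputs. ∎

A *wire* from a gate $A$ to a gate $B$ in a later round is a token that is an output of $A$, is an input of $B$, and has no other contacts. A wire is always captured by one of its two gates. If all inputs of $B$ are wires, then $B$ fires exactly when some predecessor does not. Thus gates compute NAND with unbounded fan-in and fan-out. They can simulate any circuit of AND, OR and NOT gates, with a constant-factor increase in depth and in the number of gates.

Gates behave in the same way for all $k\in[1,5/4]$. To measure $k$ we need a second kind of block. A *probe* of order $M$, size $s$ and birth time $t$ has the following contacts, where $\eta=1/(sM)^2$:

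- *ballast* tokens, at weight $t$;
- *start* tokens $u=0,\dots,M-1$, at weights $t+(M-u)\eta$;
- *stop* tokens $v=0,\dots,M-1$, at weights $t+1/s+M(v+1)\eta$.

**Lemma 3** *Suppose that when the round of a probe begins, its free tokens are exactly $z-1$ ballast tokens, start token $u$ and stop token $v$, where $1\le z\le s$. Then it captures the ballast and the start token. It captures the stop token if and only if $k\ge\theta$, where*

$$\theta=\Big(1+\frac zs\Big)\Big(1+\frac{Mv+u}{sM^2}\Big).\tag{1}$$

*For $x\in[1+1/s,\,2)$, the choice*

$$z=\lfloor s(x-1)\rfloor,\qquad Mv+u=\Big\lfloor sM^2\Big(\frac{x}{1+z/s}-1\Big)\Big\rfloor\tag{2}$$

*has $0\le Mv+u<M^2$ and gives $0\le x-\theta<2/(sM^2)$.*

*Proof.* The ballast is captured at time $t$. The deadline is then at least $t+1/(2s)\ge t+M\eta$, so the start token is captured. The component now has size $s+z$, and the stop contact comes $1/s+(Mv+u)\eta$ later. The product of these two quantities is $\theta$.

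For the second claim, $1+z/s\le x<(1+z/s)(1+1/s)$, which gives the range of $Mv+u$. Increasing $Mv+u$ by one increases (1) by less than $2/(sM^2)$. ∎

### 3.2 Drawing a Network as an Image

**Definition 2** *A* drawing *of side $\ell$ assigns to each block a non-empty connected set of unit edges of the lattice $\{0,\dots,\ell\}^2$. Different blocks meet only at* crossings, *which are lattice points where one block has both horizontal edges and the other has both vertical edges. Each token has a unit cell to itself, and each block in contact with it owns a side of that cell.*

The size that a drawing assigns to a block is

$$|B|=7\,(\text{its unit edges})+(\text{its lattice points})+3\,(\text{its contacts}).\tag{3}$$

**Lemma 4** *Take a drawing, together with rounds and contact weights that satisfy Definition 1 for the sizes (3). There is an $(8\ell+1)\times(8\ell+1)$ image whose grid graph is a network with these blocks, tokens and contacts.*

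*Proof.* Magnify the drawing by 8, so that each unit edge becomes a straight run of nine pixels. Put each token at the center of its cell. For each contact, add to the block a straight run from the midpoint of its side toward the token. This adds three pixels, the last of which we call the *port*.

A pixel of $B$ is a *joint* if it lies on both a horizontal and a vertical run of $B$. The other pixels of $B$ are *horizontal* or *vertical*. Assign intensities as follows, where $(x,y)$ is the position and $w$ is the required contact weight.

| Pixel | Intensity |
|---|---|
| token or joint | $0$ |
| horizontal, not a port | $t_B$ for odd $x$, and $2t_B$ for even $x$ |
| vertical, not a port | $-t_B$ for odd $y$, and $-2t_B$ for even $y$ |
| horizontal port | $w$ |
| vertical port | $-w$ |

At a crossing $(x,y)$ two blocks claim the same position. Move the horizontal block's pixel $(x+1,y)$ to $(x+1,y+1)$, and move the vertical block's pixel $(x,y)$ to $(x+1,y)$. The moved pixels keep their intensities. Both runs remain 8-connected, and the blocks are now disjoint, with the sizes (3). All remaining pixels are background and have intensity 4.

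We check the edges of the grid graph. Non-background intensities lie in $(-2,2)$, so edges leaving the background are idle. Horizontal intensities exceed $1/2$ and vertical intensities are below $-1/2$, so an edge between a horizontal and a vertical pixel is idle.

Distinct lines carrying parallel runs are at least four apart, and pixels move by only one. Hence two adjacent horizontal pixels are consecutive on a run, and the same is true of two adjacent vertical pixels.

A joint or token has both coordinates divisible by four and is not at a crossing. Its diagonal neighbors are therefore background. The other non-background neighbors of a joint are next to it on its runs. Those of a token are its ports, which give the required contact weights.

Finally, consecutive pixels of a run differ by $t_B$, except at a port. There the difference is $2t_B-w\in[t_B-2/|B|,\,t_B]$, and these exceptional edges form a matching. ∎

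Most of our drawings have a simple form. A *table* of size $h$ has $h$ rows and $h$ columns, each labelled with at most two blocks. Every block labels at least one row and one column. Each token occupies its own entry, and is in contact only with labels of its row or column.

A table gives a drawing of side $2h+1$. The first and second labels of row $i$ receive the entire lines $y=2i-1$ and $y=2i$, respectively, and columns are treated in the same way. Entry $(i,j)$ is the cell $[2j-1,2j]\times[2i-1,2i]$. Each block is connected because it has a line in each direction.

The resulting image has $(16h+9)^2$ pixels. By (3), for $h\ge9$ a block that occurs $\lambda$ times as a label satisfies

$$14\lambda h\le|B|\le20\lambda h.\tag{4}$$

Its exact size depends only on $h$ and on its numbers of rows, columns and contacts.

## 4 The Construction and Its Properties

In this section we combine probes into a binary search for $k$. A probe whose size and order are $\Theta(n)$ has resolution $\Theta(n^{-3})$, but an image has room for only a constant number of such probes. The early steps of a binary search need less accuracy, so we let the probes grow geometrically.

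Let $h$ be large and let $q=\lfloor h/\kappa\rfloor$, where $\kappa$ is a constant fixed below. Let $d$ be an integer with $1\le d\le q^2$. For images we take $d=1$. Set

$$\delta=1/200,\qquad K=[1+\delta,\,1+2\delta),\qquad b=\lfloor\log_2(\delta q^6d^2/16)\rfloor,$$

and for $j=1,\dots,b$ set

$$q_j=\lceil q\,2^{-(b-j)/20}\rceil,\qquad d_j=\lceil d\,q_j^2/q^2\rceil,\qquad M_j=q_j^2d_j.$$

Using $2^b\le q^{10}$ and summing a geometric series, we have for large $h$

$$\sqrt q\le q_j\le q,\qquad \sum_jq_j\le31q.\tag{5}$$

The $j$-th probe will have order $M_j$ and a size $s_j$ satisfying

$$q_j^2\le s_j\le100\,q_jh.\tag{6}$$

**Algorithm 1** *The search carried out by the network.*

The input is $k\in K$. The output is a string $a\in\{0,1\}^b$.

0. Set $J=K$.
1. Perform steps 2 and 3 for $j=1,\dots,b$.
2. Let $x$ be the midpoint of $J$. Obtain $z,u,v,\theta$ from (2) and (1), with $s=s_j$ and $M=M_j$.
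3. If $k\ge\theta$, set $a_j=1$ and replace $J$ by $J\cap[\theta,\infty)$. Otherwise set $a_j=0$ and replace $J$ by $J\cap(-\infty,\theta)$.

**Lemma 5** *Assume (6). For every $a\in\{0,1\}^b$, the inputs with output $a$ form an interval $J_a$ of length at least $\delta2^{-b-1}$. These intervals occur in lexicographic order.*

*Proof.* At step $j$ the threshold is within $\varepsilon_j=2/(s_jM_j^2)$ of the midpoint. We have

$$s_jM_j^2\ \ge\ q_j^6d_j^2\ \ge\ q^6d^2(q_j/q)^{10}\ \ge\ (16/\delta)\,2^b\,2^{-(b-j)/2}.$$

Thus $2^j\varepsilon_j\le(\delta/8)2^{-(b-j)/2}$, and so $\sum_j2^j\varepsilon_j<\delta/2$.

Either outcome of step $j$ leaves an interval of length at least $|J|/2-\varepsilon_j$. By induction, after any $j$ outcomes

$$2^j|J|\ \ge\ \delta-\sum_{i\le j}2^i\varepsilon_i\ >\ \delta/2.$$

The outcome 0 always takes the lower part, which gives the ordering. ∎

### 4.1 Implementation and Size

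**Lemma 6** *Let $d=1$. For a suitable constant $\kappa$ and all large $h$, there is a network with $(\log h)^{O(1)}$ rounds in a table of size $h$, with the following properties.*

1. *Its tokens and row labels lie in the first $h/2$ rows, and its column labels lie in the first $h/2$ columns.*
2. *It has gates $Y_1,\dots,Y_b$ such that for $k\in J_a$, the gate $Y_j$ fires exactly when $a_j=0$.*
3. *For $k\in K$ every token is captured.*

*Proof.* Give every block a private row and a private column. A wire from $A$ to $B$ is placed in the private row of $A$ and the private column of $B$. The network has $b$ consecutive stages. Stage $j$ contains a probe $P_j$ of order $M_j=q_j^2$, the gate $Y_j$, and the following parts.

*Start and stop tokens.* The start tokens form a square array on $q_j$ new rows and $q_j$ new columns. Each row is labelled with $P_j$ and with a gate whose outputs are the array's tokens in that row. Each column is labelled with a gate whose outputs are the array's tokens in that column. If all but one row gate and all but one column gate fire, exactly one token remains free.

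The stop tokens form a second array of the same kind. They are also the inputs of $Y_j$, which is the second label of their columns.

*Ballast.* There are $q_j$ groups of $h$ tokens, and one group of each size $1,2,4,\dots,2^{\lfloor\log_2h\rfloor}$. Each group lies in a new row, labelled with $P_j$ and with a gate whose outputs are that group. By firing suitable gates we can leave any number of ballast tokens from $0$ to $q_jh$ free.

The probe occurs between $2q_j$ and $5q_j$ times as a label, so (4) gives (6). Its size $s_j$ is now fixed, and does not depend on the circuits added next. In Algorithm 1 we have $1\le z\le2\delta s_j\le q_jh$, so there is enough ballast.

*Control.* The values $z,u,v$ at step $j$ are determined by $a_1,\dots,a_{j-1}$, which are available from $Y_1,\dots,Y_{j-1}$. Every endpoint of $J$ is an endpoint of $K$ or a number of the form (1). Computing $z,u,v$ therefore takes $O(b)$ arithmetic operations on numbers of $O(\log h)$ bits.

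Hence a circuit with $(\log h)^{O(1)}$ gates computes, in binary, the row and column indices of the two required tokens and the quotient and remainder of $z-1$ on division by $h$. By (5) it has at most $q_j$ gates when $h$ is large.

The bits of the remainder control the groups of sizes $1,2,4,\dots$. Each of the other five numbers takes at most $q_j+1$ values, and we use one AND gate to recognize each value. Every row gate, column gate and remaining ballast gate is then an OR of these. This takes $O(q_j)$ gates and constant depth.

*Schedule.* The control circuit runs first. It is followed, in four separate rounds, by the row and ballast gates, the column gates, $P_j$, and $Y_j$. By Lemma 3, the selected stop token is still free in the last of these rounds exactly when $k<\theta$. Induction on $j$ gives the second claim.

Unselected tokens are captured by their gates, and selected tokens by $P_j$ or $Y_j$. Wires are always captured. This gives the third claim.

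For large $h$, stage $j$ uses at most $c_0q_j$ rows and columns, where $c_0$ does not depend on $\kappa$. By (5), taking $\kappa=62c_0$ gives the first claim. The number of rounds is $R=(\log h)^{O(1)}$, and every block has size at least $14h\ge8(R+1)$, as Definition 1 requires. ∎

The thresholds (1) do not depend on birth times. We may therefore append further gates and rounds without changing the intervals $J_a$, provided that all blocks still have size at least $8(R+1)$. The intensities are rational numbers of $O(\log h)$ bits, and the image can be constructed in time $h^2(\log h)^{O(1)}$.

## 5 Results for Grid Graphs

Lemma 6 already gives $2^b=\Theta(h^6)$ segmentations of an image with $\Theta(h^2)$ pixels. We use the rest of the table to make them differ substantially.

**Theorem 1** *There is a constant $c>0$ such that for all large $n$ there are a grey image with at most $n$ pixels and $O(\log n)$-bit rational intensities, and scales $k_1<\dots<k_N$ with $N\ge cn^3$, for which the following hold on the 8-connected grid.*

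1. *The number of regions of $S(k_i)$ alternates between two values that differ by at least $cn$.*
2. *For $i\ne j$, the partition $S(k_i)$ does not refine $S(k_j)$, even after any set of at most $cn$ pixels is removed from both.*

*Proof.* Apply Lemma 6 with $h=\lfloor(\sqrt n-9)/16\rfloor$, and choose one scale from each interval $J_a$. There are $2^b=\Theta(n^3)$ of them.

Let $L=10b$. There is a linear map $\phi:\mathbb F_2^b\to\mathbb F_2^L$ under which distinct strings have images differing in at least $L/4$ positions. Indeed, by Hoeffding's inequality and a union bound over nonzero strings, a random linear map fails with probability at most $2^be^{-L/8}<1$.

Append a circuit of size $b^{O(1)}$ with the following output gates. A gate $F$ fires exactly when $a_b=1$. For $1\le i\le L$ and $\beta\in\{0,1\}$, a gate $F_i^\beta$ fires exactly when $\phi(a)_i=\beta$.

Give $F$ a set of $W=h\lfloor h/8\rfloor$ new output tokens, and give each $F_i^\beta$ a set of $W'=h\lfloor h/(16L)\rfloor$ new output tokens. These tokens have no other contacts. They fill at most $h/4$ rows, each labelled with the appropriate gate, so everything fits in the table. Lemma 4 gives the image.

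Only these new output tokens can remain free, and exactly one of $F_i^0,F_i^1$ fires for each $i$. By Lemma 1, the number of regions is a fixed number when $a_b=1$ and is larger by $W=\Omega(n)$ when $a_b=0$. The last bit alternates in lexicographic order, which proves the first claim.

Now let $k\in J_a$ and $k'\in J_{a'}$ with $a\ne a'$. At least $L/4$ of the gates $F_i^\beta$ fire at $k$ but not at $k'$. The $W'$ new outputs of such a gate lie in one region of $S(k)$ and are single-pixel regions of $S(k')$. For $S(k)$ to refine $S(k')$, all but one of them must be removed. In total this requires at least $(L/4)(W'-1)=\Omega(n)$ removals. ∎

Together with Property 1, this shows that the worst-case number of segmentations of an image is $\Theta(n^3)$.

The theorem also limits hierarchical versions of the algorithm. Say that a partition *approximates* $S(k_i)$ if the two agree outside a set of at most $cn/2$ pixels. By the second claim, two nested partitions cannot approximate different $S(k_i)$. Approximating all the outputs therefore takes $\Omega(n^3)$ separate hierarchies.

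Some precision in the intensities is necessary. If all weights are integers between $0$ and $\Lambda$, the proof of Property 1 gives at most $n\Lambda+1$ segmentations. In particular, an unsmoothed 8-bit image has only $O(n)$.

## 6 Results for General Graphs

In a denser graph, a start or stop weight can be selected by choosing both ends of an edge. This gives probes of higher order with the same number of vertices, up to a constant factor.

**Theorem 2** *For $n\le m\le n^2$, the largest number of distinct segmentations $S(k)$ of a weighted graph with at most $n$ vertices and at most $m$ edges is $\Theta(nm^2)$.*

*Proof.* The upper bound is Property 1. For the lower bound we modify Lemma 6 to allow any $d\le q^2$.

Stage $j$ now has four arrays $X,X',Z,Z'$ of side $q_j$, each with its own row and column gates. Let $t$ be the birth time of $P_j$. The tokens of $X$ and $Z$ have contacts of weight $t$ with $P_j$, and those of $X'$ and $Z'$ have no contact with $P_j$. The tokens of $Z'$ are the inputs of $Y_j$. The ballast is unchanged. The probe labels as many rows as before, so (6) still holds.

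After forming the grid graph, we add edges called *links*. Join every token of $X$ to each of the first $d_j\le q_j^2$ tokens of $X'$. Give these $M_j$ links the $M_j$ start weights of a probe of order $M_j$. Join $Z$ to $Z'$ in the same way, using the stop weights. All these weights fall within the round of $P_j$.

The control circuit leaves free the two ends of start link $u$, the two ends of stop link $v$, and $z-3$ ballast tokens. This is possible because $z\ge\delta s_j-1\ge3$ for large $h$. The stage still needs only $O(q_j)$ rows and columns, so the construction fits after enlarging $\kappa$.

At time $t$ the probe captures the ballast and the selected tokens of $X$ and $Z$, which is $z-1$ tokens in all. Every unselected link has an end in a closed component and has no effect. The two selected links now join the probe's component to free tokens, so they act exactly as the start and stop contacts in Lemma 3.

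Thus the graph carries out Algorithm 1. The region of $Y_j$ contains a token of $Z'$ exactly when $a_j=0$. By Lemma 5 there are at least $2^b=\Theta(q^6d^2)$ distinct segmentations.

By (5), the number of links is $2\sum_jq_j^2d_j\le62dq^2$. Take $h=\lfloor\sqrt n/50\rfloor$ and $d=\min(q^2,\lfloor m/n\rfloor)$. For large $n$ there are at most $n/8$ vertices, at most $n/2$ grid edges and at most $m/2$ links. Since $q^2=\Theta(n)$ and $d=\Theta(m/n)$, we get $2^b=\Theta(nm^2)$. ∎

## 7 Summary and Conclusions

We have determined, up to constant factors, how many segmentations the algorithm of [2] can produce as its parameter varies. The answer is $\Theta(nm^2)$ for graphs with $m\ge n$ edges, and $\Theta(n^3)$ for 8-connected grey images with $O(\log n)$-bit intensities. Scales that differ by a factor of at least $2n$ always give nested segmentations. On the other hand, scales within half a percent of one another can give cubically many segmentations that are far from nested.

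These are worst-case results for synthetic images, and they do not conflict with the usefulness of $k$ on photographs. They show that any stronger guarantee across scales must restrict the images or change the algorithm.

## Appendix: Hardness of Choosing k

Given an image and an integer $r$, we ask whether $S(k)$ has exactly $r$ regions for some $k\ge0$. Property 1 answers this with $O(n^4\alpha(n))$ operations. We show that under SETH the exponent cannot be improved, even for an approximate version of the question.

SETH asserts that for every $\varepsilon>0$ there is a clause width for which CNF satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. In the *4-orthogonal vectors* problem we are given four lists of $N$ vectors in $\{0,1\}^D$. We must decide whether there are four vectors, one from each list, whose coordinatewise product is zero. We use the following known consequence of SETH [6, 11] (see [10]): for $D=\lceil\log_2^2N\rceil$, this problem has no $O(N^{4-\varepsilon})$ time algorithm for any $\varepsilon>0$.

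**Lemma 7** *There is a constant $c>0$ with the following property. From such an instance with $N$ large, one can construct in time $N(\log N)^{O(1)}$ an image with $n=N(\log N)^{O(1)}$ pixels and an integer $r$. If the instance has a solution, some $S(k)$ has exactly $r$ regions. Otherwise the number of regions of every $S(k)$ differs from $r$ by at least $cn$.*

*Proof.* By repeating vectors, assume that $N=p^2$ with $p$ a power of two. Pad the vectors with zeros to dimension $D=\lceil\log_2^\gamma N\rceil$, where the constant $\gamma\ge2$ exceeds the exponent in the bound on rounds in Lemma 6. Apply that lemma with $h=\kappa'pD$, for a large integer constant $\kappa'$. We will append only a constant number of rounds, so the total satisfies $R\le D$ for large $N$.

*The first three lists.* Since $2^b=\Theta(h^6)$, we have $b\ge6\log_2p$. Read the first $6\log_2p$ bits of $a$ as three pairs of indices in $\{1,\dots,p\}$. Each pair selects a vector from one of the first three lists. By Lemma 5, every triple of vectors is selected by some $k\in K$.

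Use one AND gate to recognize each value of each index. A given coordinate of a selected vector then equals

$$\bigvee_{i=1}^p\Big([\text{first index}=i]\ \wedge\bigvee_{j\in I_i}[\text{second index}=j]\Big),$$

where $I_i$ is the set of $j$ for which vector $(i,j)$ of the list has a one in that coordinate. This takes $O(p)$ gates per coordinate.

With $O(pD)$ gates and constant depth we therefore obtain gates $Q_1,\dots,Q_D$, where $Q_l$ fires exactly when the product of the three selected vectors is zero in coordinate $l$. All these gates receive private rows and columns.

*The fourth list.* For each vector $f$ in the fourth list, add a gate $A_f$ with a wire from each $Q_l$ such that $f_l=1$. This gate fails to fire exactly when $f$ completes the selected triple to a solution. Add a gate $F$ with a wire from every $A_f$. Then $F$ fires exactly when the triple can be completed. As in Theorem 1, give $F$ a private row and column and $W=h\lfloor h/8\rfloor$ output tokens.

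There is no room to give the $N$ gates $A_f$ their own rows, so we draw them as short segments. Reserve $p$ unlabelled columns and $p$ bands of $D+2$ consecutive rows. In each band the first row is unlabelled, and the remaining rows have the single labels $Q_1,\dots,Q_D,F$. For large $\kappa'$ all of this fits in the table.

Assign to each $f$ its own pair of a band and a reserved column. If the band starts at row $i$ and the column is $j$, draw $A_f$ as the segment

$$x=2j-1,\qquad 2i\le y\le2(i+D+1).$$

These segments are disjoint and their ends lie on unused lines. Each one crosses the lines of $Q_1,\dots,Q_D,F$ in its band, and borders the corresponding entries of column $j$. We place the wires of $A_f$ in those entries.

This is a drawing in the sense of Definition 2, and $|A_f|\ge14(D+1)\ge8(R+1)$. Lemma 4 gives an image with $n_0=(16h+9)^2$ pixels.

*Scales outside $K$.* Let $H=2n_0+1$. Extend the image on one side by an area of $O(n_0)$ pixels. It consists of connected background of intensity 4, together with $2H$ pairs of adjacent pixels, each pair surrounded by that background. Half of the pairs have intensities $(0,\,1+\delta)$ and half have $(0,\,1+2\delta)$.

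Let $r_0\le n_0+1$ be the number of blocks plus the number of background components in the extended image. Set $r=r_0+3H$. There are three cases.

- If $k<1+\delta$, every pixel of every pair remains a region by itself. There are at least $4H\ge r+n_0$ regions.
- If $k\ge1+2\delta$, each pair lies within one region, and so does the added background. There are at most $2H+1+n_0\le r-n_0$ regions.
- If $k\in K$, exactly the pairs of the first kind merge. No pair joins the background, since the deadlines are below 2 and the edges to the background have weight above 2. The pairs thus give $3H$ regions. By Lemma 1 the total is $r$ if $F$ fires and $r+W$ otherwise.

Since $n=O(n_0)=O(ND^2)$ and $n_0\ge W=\Omega(n)$, the lemma follows. ∎

An algorithm that separates the two cases of Lemma 7 in time $O(n^{4-\varepsilon})$, with $0<\varepsilon<1$, would solve 4-orthogonal vectors in time $N^{4-\varepsilon}(\log N)^{O(1)}$. This proves our last result.

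**Theorem 3** *Assume SETH. There is a constant $c>0$ such that, for every $\varepsilon>0$, no $O(n^{4-\varepsilon})$ time algorithm solves the following problem. Given an integer $r$ and an $n$-pixel grey image with $O(\log n)$-bit rational intensities, segmented on the 8-connected grid, distinguish the case that some $k$ gives exactly $r$ regions from the case that every $k$ misses $r$ by at least $cn$.*
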